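# Convergence of the Restarted Arnoldi Approximation for Unbounded Self-Adjoint Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix $A$, the restarted Arnoldi approximation of $e^{-tA}b$ converges for every restart length. We ask whether this remains true when $A$ is an unbounded self-adjoint operator and $b$ lies in the domain of all its powers. The restart length $m$ is fixed and arithmetic is exact. For $A\ge0$ we show that the iterates always converge, and that their limit is correct precisely when the Ritz values satisfy $\sum 1/(1+\theta_j)=\infty$. This holds for every quasi-analytic $b$, with an error bound independent of the dimension and of $\|A\|$. It fails for every $m$ if the spectral measure of $b$ has a finite logarithmic integral. This includes the heat equation with certain entire initial data for which the unrestarted method converges. For $e^{itA}b$ we assume that $m$ is even, that the Lanczos coefficients satisfy $\beta_n\sim an$, and that the spectral measure is symmetric and its support has a finite accumulation point. The restarted method then converges to the correct limit for $2a|t|\le\log m-O(\log\log m)$ and does not for $2a|t|\ge\log m+O(\log\log m)$.

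**Key words.** matrix function, restarted Krylov subspace method, unbounded operator, quasi-analytic vector, moment problem, Newton series

**AMS subject classifications.** 65F60, 65J10, 47B25, 44A60

## 1. Introduction

The vectors

$$e^{-tA}b\qquad\text{and}\qquad e^{itA}b,\qquad A=A^*,\tag{1.1}$$

solve the basic parabolic and conservative evolution equations. Eiermann and Ernst [7] showed how the Arnoldi approximation of such vectors can be restarted after every $m$ steps, so that only a fixed number of basis vectors is stored. They also proved that the restarted method converges superlinearly for every matrix, every $t$ and every $m$ [7, Corollary 4.3]. In this sense a restart can only postpone convergence.

The matrices for which restarting was designed discretize unbounded operators, and the constants in [7, Theorem 4.2] grow with $\|A\|$. The later convergence results known to us also concern matrices. They include the analysis of restart length one [1], monotone convergence [10], convergence for Stieltjes functions at a rate determined by the condition number [11], and the resolution of Forsythe's conjecture on the limiting behavior of the restart vectors [6]. A recent survey of the field is [4].

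The algorithm itself needs only the vectors $A^nb$, so it can be applied to the operator. *Does it still converge?* The answer decides whether the number of restart cycles stays bounded when the mesh is refined for fixed smooth data. Without restarts, this question belongs to the classical moment problem (see section 2.2), and the unrestarted conjugate gradient method for unbounded operators has been studied by Caruso and Michelangeli [5]. We know of no corresponding result for the restarted approximation.

We show that restarting changes the set of problems that can be solved. For $A\ge0$, the unrestarted approximation of $e^{-tA}b$ converges if $\sum\|A^nb\|^{-1/(2n)}=\infty$. For the restarted one, the corresponding condition is

$$\sum_{n\ge1}\|A^nb\|^{-1/n}=\infty,\tag{1.2}$$

which defines the quasi-analytic vectors. It is sufficient for every $m$. If the spectrum is unbounded and has bounded gaps, it cannot be replaced by any weaker growth condition, however large $m$ is. When the method fails, it does so by converging to a wrong vector, so the size of the updates gives no warning. For $e^{itA}b$, under the assumptions listed in the abstract, the restarted method has a time horizon that grows only logarithmically with $m$.

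Section 2 sets up the method and derives a lower bound for the Ritz values of each cycle, on which both negative results rest. Sections 3 and 4 treat the first and the second vector in (1.1). In section 5 we apply the results to a heat equation and a transport equation.

## 2. Restarted approximation for self-adjoint operators

In this section we introduce our notation, recall what is known without restarts, and locate the Ritz values.

### 2.1. The restarted method

Let $A$ be self-adjoint on a Hilbert space, and let $b$ be a unit vector in the domain of every power of $A$. We write $\mu$ for its spectral measure, so that $\|g(A)b\|^2=\int|g|^2d\mu$. We fix a restart length $m\ge1$ and assume that $\operatorname{supp}\mu$ has more than $m$ points, since otherwise the first cycle is exact. Matrices are included as a special case.

Set $v_0=b$. Cycle $k$ performs $m$ Arnoldi (here, Lanczos) steps with initial vector $v_{k-1}$, whose spectral measure we call $\mu_{k-1}$. The cycle produces the monic orthogonal polynomial $w_k$ of degree $m$ for $\mu_{k-1}$. Its zeros form the set $\Theta_k$ of Ritz values. With

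$$\gamma_k=\|w_k(A)v_{k-1}\|,\qquad p_k=w_k/\gamma_k,\qquad P_k=p_1\cdots p_k,$$

the next initial vector satisfies

$$v_k=p_k(A)v_{k-1}=P_k(A)b,\qquad\|v_k\|=1,\qquad v_k\perp\mathcal K_m(A,v_{k-1}).\tag{2.1}$$

The number $\gamma_k$ is the product of the $m$ subdiagonal entries computed in the cycle.

Since $w_k$ changes sign $m$ times on $\operatorname{supp}\mu_{k-1}$, the support of $\mu_k$ again has more than $m$ points, and no breakdown occurs. All Ritz values lie in the interior of the convex hull of $\operatorname{supp}\mu$. We list them as $\theta_1,\theta_2,\dots$, cycle by cycle and in increasing order within each cycle, and we write $N=km$.

By [7, Theorem 2.4 and section 3.3], whose arguments are algebraic, the restarted approximation of $f(A)b$ after $k$ cycles is

$$f_k=[I_kf](A)\,b,$$

where $I_kf$ interpolates $f$ in the Hermite sense at $\theta_1,\dots,\theta_N$.

### 2.2. The unrestarted method

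If $\operatorname{supp}\mu$ is infinite, the unrestarted process generates an infinite Jacobi matrix $J$ with off-diagonal entries $\beta_1,\beta_2,\ldots>0$ and leading sections $J_n$. Suppose that $J$ is essentially self-adjoint. Then $J_n\to J$ in the strong resolvent sense, and the unrestarted approximations converge to $f(A)b$ for every bounded continuous $f$ [19, Theorems VIII.20 and VIII.25]. Essential self-adjointness holds if $\sum1/\beta_n=\infty$ [3]. It also holds [14] if

$$A\ge0\quad\text{and}\quad\sum_{n\ge1}\|A^nb\|^{-1/(2n)}=\infty.\tag{2.2}$$

### 2.3. A lower bound for the Ritz values

For $A\ge0$ and $s>0$, define

$$G_k(s)=\langle(A+s)^{-1}v_k,v_k\rangle,\qquad E_k(s)=\frac{G_k(s)}{P_k(-s)^2},\qquad q_k(s)=\frac{E_k(s)}{E_{k-1}(s)}.$$

Thus $E_k(s)$ is the squared energy norm of the error of restarted conjugate gradients for $(A+s)x=b$, and $E_0(s)\le1/s$. The following monotonicity properties are classical for matrices [9] (see also [8]).

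**Lemma 2.1.** *We have $\gamma_k\le\gamma_{k+1}$. If $A\ge0$ and $s>0$, then $q_k(s)\le q_{k+1}(s)\le1$.*

*Proof.* Since $w_{k+1}-w_k$ has degree less than $m$, (2.1) gives

$$\gamma_k=\langle w_{k+1}(A)v_{k-1},v_k\rangle=\gamma_{k+1}\langle v_{k-1},v_{k+1}\rangle\le\gamma_{k+1}.$$

Put $\chi=\langle(A+s)^{-1}v_{k-1},v_k\rangle$. If $\deg r\le m$, then $(r(\lambda)-r(-s))/(\lambda+s)$ has degree less than $m$, and hence

$$\langle(A+s)^{-1}r(A)v_{k-1},v_k\rangle=r(-s)\chi.$$

The choice $r=p_k$ yields $G_k=p_k(-s)\chi$. Therefore $q_k=\chi^2/(G_{k-1}G_k)$, which is at most one by the Cauchy–Schwarz inequality. The choice $r=p_{k+1}$ yields $p_{k+1}(-s)^2\chi^2\le G_{k-1}G_{k+1}$, which says that $q_k\le q_{k+1}$. □

The Ritz values do not depend on the shift $s$. We can therefore compare two shifts, and this shows that one small Ritz value in cycle $k$ forces fast convergence in *all earlier* cycles.

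**Lemma 2.2.** *Let $A\ge0$ and $0<s_0\le s$. Then*

$$\prod_{\theta\in\Theta_k}\Big(\frac{\theta+s}{\theta+s_0}\Big)^2\le\frac s{s_0}\,\big(sE_k(s)\big)^{-1/k},\tag{2.3}$$

$$\min\Theta_k\ge\frac s4\,\big(sE_k(s)\big)^{1/k}.\tag{2.4}$$

*Proof.* Each $G_j(s)$ decreases in $s$, while $sG_j(s)$ increases. By Lemma 2.1,

$$\big(sE_k(s)\big)^{1/k}\le q_k(s)\le\frac{q_k(s)}{q_k(s_0)}=\frac{p_k(-s_0)^2}{p_k(-s)^2}\,\frac{G_k(s)}{G_k(s_0)}\,\frac{G_{k-1}(s_0)}{G_{k-1}(s)}\le\frac{p_k(-s_0)^2}{p_k(-s)^2}\,\frac s{s_0}.$$

This is (2.3). Now let $\theta=\min\Theta_k>0$. If $\theta\ge s$, then (2.4) follows from $sE_k(s)\le1$. Otherwise take $s_0=\theta$, for which the left side of (2.3) is at least $s^2/(4\theta^2)$. □

## 3. The semigroup

Throughout this section $A\ge0$ and $f(\lambda)=e^{-t\lambda}$ with $t>0$. We use the notation

$$\xi_j=\frac1{1+\theta_j},\qquad\Lambda_k=\sum_{j=1}^N\xi_j,\qquad R_k(\lambda)=\frac{P_k(\lambda)}{P_k(-1)}=\prod_{j=1}^N\big(1-\xi_j(\lambda+1)\big).$$

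### 3.1. A Müntz condition

Sums of reciprocal Ritz values also drive the analysis of unrestarted conjugate gradients by Nemirovskiy and Polyak [16] and in [5]. Here they decide convergence completely. The positivity used in the proof is the one that underlies [10].

**Theorem 3.1.** *For every $t>0$ the sequence $f_k$ converges in norm.*

(a) *If $\sum\xi_j=\infty$, the limit is $e^{-tA}b$ for every $t>0$.*

(b) *If $\sum\xi_j<\infty$, then $\inf_k\|e^{-tA}b-f_k\|>0$ for every $t>0$.*

*Proof.* Let $\varepsilon_k=f-I_kf$. The divided difference of $f$ at $x_0,\dots,x_N$ is $(-1)^N$ times the convolution of the functions $u\mapsto e^{-x_ju}$, $u\ge0$, evaluated at $t$. This is seen by taking Laplace transforms in $t$. Let $X_j$ be independent exponential random variables with means $\xi_j$, and let $\varphi_k$ be the density of $S_N=X_1+\dots+X_N$. The remainder formula for interpolation then reads

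$$\varepsilon_k(\lambda)=e^tR_k(\lambda)\int_0^te^{-(\lambda+1)(t-u)}\varphi_k(u)\,du.\tag{3.1}$$

The density of $X_1$ is at most $1/\xi_1$. By Markov's inequality and $1+\xi\ge2^\xi$ on $[0,1]$,

$$\varphi_k(u)\le\frac{\mathbb P(S_N-X_1\le u)}{\xi_1}\le\frac{e^u}{\xi_1}\prod_{j=2}^N\frac1{1+\xi_j}\le(\theta_1+2)\,e^u\,2^{-\Lambda_k}.$$

Since $\int R_k^2(\lambda+1)^{-1}d\mu=E_k(1)\le1$, we obtain

$$\Big(\int(\lambda+1)\,\varepsilon_k^2\,d\mu\Big)^{1/2}\le(\theta_1+2)\,e^{2t}\,2^{-\Lambda_k}E_k(1)^{1/2}.\tag{3.2}$$

This proves (a).

Suppose now that $\sum\xi_j<\infty$. Then $R_k$ converges locally uniformly to an entire function $R_\infty$, and $S_N$ increases to a random variable $S$ with finite mean. The integral in (3.1) is at most one and tends to

$$\psi(\lambda)=\mathbb E\big[e^{-(\lambda+1)(t-S)};\ S\le t\big].$$

We have $\psi>0$. Indeed, for large $N$ the independent events $S_N\le t/2$ and $S-S_N\le t/2$ both have positive probability.

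It follows that $\varepsilon_k\to e^tR_\infty\psi$ in $L^2(\mu)$, by dominated convergence on bounded intervals and by (3.2) on their complements. All Ritz values exceed $\lambda_0=\min\operatorname{supp}\mu$, so $R_k(\lambda_0)>0$ for all $k\le\infty$. Hence neither the functions $\varepsilon_k$ nor their limit vanish in $L^2(\mu)$. □

*Remark 3.2.* The same condition governs restarted conjugate gradients for $(A+1)x=b$, including steepest descent. On the one hand, $E_k(1)\le E_k(\frac12)\prod_{j\le N}(1-\xi_j/2)^2\le2e^{-\Lambda_k}$. On the other hand, if $\sum\xi_j<\infty$, Fatou's lemma gives $\lim E_k(1)\ge\int R_\infty^2(\lambda+1)^{-1}d\mu>0$. The criteria below therefore apply to these methods as well.

### 3.2. Quasi-analytic data

The Ritz values depend nonlinearly on all previous cycles, so we need criteria in terms of $b$. Let

$$\kappa_n=\|(A+1)^nb\|^{1/n}.$$

This is the norm of $\lambda+1$ in $L^{2n}(\mu)$. Hence $\kappa_n$ is nondecreasing, and $1\le\kappa_n\le1+\|A^nb\|^{1/n}$.

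**Theorem 3.3.** *For all $m\ge1$, $k\ge1$ and $t>0$,*

$$\|e^{-tA}b-f_k\|\le2\kappa_1\exp\Big(2t-\frac1{22}\sum_{j=1}^{k-1}\frac1{\kappa_{2jm}}\Big).\tag{3.3}$$

*In particular, $f_k\to e^{-tA}b$ for every $m$ if $b$ satisfies* (1.2).

*Proof.* The vector $r_j=R_j(A)b$ is a multiple of $v_j$. Let $l$ be the largest index in $\{1,\dots,k-1\}$ with $\|r_l\|<e^{-lm}$, and put $l=0$ if there is none. Then

$$E_k(1)\le E_l(1)\le\|r_l\|^2\le e^{-2l}.\tag{3.4}$$

Let $l<j<k$ and $n=jm$. The smallest Ritz value of cycle $j+1$ is at most the Rayleigh quotient of $v_j$. Since $\|r_j\|\ge e^{-n}$,

$$\frac1{\xi_{n+1}}\le\langle(A+1)v_j,v_j\rangle\le\|(A+1)^nv_j\|^{1/n}\le e\,\|(A+1)^nr_j\|^{1/n}.$$

Write $x=\lambda+1$ and $\bar\xi_n=\big(\frac1n\sum_{i\le n}\sqrt{\xi_i}\big)^2$. From $|1-\xi_ix|\le(1+\sqrt{\xi_ix})^2$ and the inequality of arithmetic and geometric means we get

$$|R_j(\lambda)|^{1/n}\le\Big(1+\sqrt{\bar\xi_nx}\Big)^2\le2+2\bar\xi_nx.$$

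Minkowski's inequality in $L^{2n}(\mu)$ now gives

$$\frac1{\xi_{n+1}}\le2e\,(\kappa_n+\bar\xi_n\kappa_{2n}^2)\le2e\,\kappa_{2n}(1+\bar\xi_n\kappa_{2n}).$$

Distinguishing the cases $\bar\xi_n\kappa_{2n}>1$ and $\bar\xi_n\kappa_{2n}\le1$, we find

$$1/\kappa_{2n}\le\bar\xi_n+4e\,\xi_{n+1}.$$

Hardy's inequality [12, Theorem 326] states that $\sum_{n\le N}\bar\xi_n\le4\sum_{n\le N}\xi_n$. Using $\kappa_{2jm}\ge1$ for the indices $j\le l$, we arrive at

$$\sum_{j=1}^{k-1}\frac1{\kappa_{2jm}}\le l+(4+4e)\Lambda_k\le l+15\Lambda_k.$$

Combine this with (3.2) and (3.4). Since $\theta_1+2\le2\kappa_1$ and $\log2>15/22$, the result is (3.3).

Finally, (1.2) implies $\sum1/\kappa_n=\infty$. By monotonicity, $\sum_j1/\kappa_{2jm}=\infty$ as well. □

The bound (3.3) involves neither $\|A\|$ nor the dimension. It is therefore uniform over all discretizations that share a bound on the numbers $\kappa_n$. We have made no attempt to optimize its dependence on $m$.

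### 3.3. Convergence to a wrong limit

For $L>0$ consider the cells $C_n=[nL,(n+1)L)$. Our hypothesis is that, for some $L$ and $n_0\ge1$,

$$\sum_{n\ge n_0}\frac1{n^2}\log\frac1{\mu(C_n)}<\infty.\tag{3.5}$$

This condition allows discrete spectra. By Jensen's inequality, it holds if $\mu$ has a density $w$ with $\int^\infty\lambda^{-2}\log w(\lambda)\,d\lambda>-\infty$. That is the form of Krein's condition for moment problems on the *whole* line [3], although $\mu$ lives on a half-line.

**Theorem 3.4.** *If* (3.5) *holds, then for every $m\ge1$ and every $t>0$ the sequence $f_k$ converges to a vector different from $e^{-tA}b$.*

*Proof.* For $2^i\ge n_0$, let $Q_i$ be the mean of $\log(1/\mu(C_n))$ over $2^i\le n<2^{i+1}$. Then $Q_i\to\infty$, and $\sum2^{-i}Q_i<\infty$ by (3.5). For large $N$, let $i(N)$ be the largest $i$ with $Q_i\le N$. Then $i(N)\to\infty$ and $N<Q_{i(N)+1}$. It follows that

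$$\sum_N2^{-i(N)}\le\sum_i2^{-i}Q_{i+1}<\infty,\qquad\text{and}\qquad 2^{i(N)}\ge8N\ \text{ for large }N.\tag{3.6}$$

Let $N=km$ be large, $i=i(N)$ and $s=2^iL$. The interval $[s,2s)$ consists of $2^i$ cells. On it we estimate

$$r(\lambda)=\frac{P_k(\lambda)}{P_k(-s)}=\prod_{j=1}^N\frac{\theta_j-\lambda}{\theta_j+s}.$$

A factor with $\theta_j>3s$ is at least $1/4$. The product of the other $d\le N$ factors has modulus at least $|g(\lambda)|/(4s)^d$, where $g$ is monic of degree $d$ with real zeros.

If $d\ge1$, the real set on which $|g|\le(s/16)^d$ is a union of at most $d$ intervals. By a theorem of Pólya [2], their total length is at most $s/4$. They therefore meet at most $2^i/4+2N\le2^i/2$ cells. Consequently $|r|\ge64^{-N}$ on at least half of the cells in $[s,2s)$, and this is also true if $d=0$.

One of these cells has $\log(1/\mu(C_n))\le2Q_i\le2N$. Hence

$$sE_k(s)=\int\frac{s\,r(\lambda)^2}{\lambda+s}\,d\mu\ge\frac13\,64^{-2N}e^{-2N}\ge e^{-12N}.$$

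Now (2.4) gives $\min\Theta_k\ge\frac14Le^{-12m}\,2^{i(km)}$. By (3.6) we have $\sum\xi_j<\infty$, and Theorem 3.1 applies. □

Theorems 3.3 and 3.4 combine to an analogue of the Denjoy–Carleman theorem. The auxiliary function in its proof is the usual one from that theory [13].

**Corollary 3.5.** *Let $A\ge0$, and suppose that for some $L>0$ every open interval of length $L$ in $(0,\infty)$ meets the spectrum of $A$. Let $0<\tau_1\le\tau_2\le\cdots$, and fix $m\ge1$ and $t>0$. Then $f_k\to e^{-tA}b$ for all unit vectors $b$ with $\sup_n\|A^nb\|/\tau_n^n<\infty$ if and only if $\sum1/\tau_n=\infty$.*

*Proof.* Sufficiency follows from Theorem 3.3. If $\sum1/\tau_n<\infty$, let $M(\lambda)=\prod_j\max\{1,\lambda/\tau_j\}$. This function is nondecreasing, and

$$M(\lambda)\ge(\lambda/\tau_j)^j\ \text{ for all }j,\qquad\int_0^\infty\frac{\log M(\lambda)}{\lambda^2}\,d\lambda=\sum_j\frac1{\tau_j}<\infty.$$

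Choose a unit vector $g_n$ in the spectral subspace of each cell $C_n$, $n\ge1$. Let $b$ be the normalization of $\sum_ng_n/\big(nM((n+1)L)\big)$. The first property of $M$ gives $\|A^jb\|=O(\tau_j^j)$, and the second gives (3.5). □

## 4. The unitary group

We now take $f(\lambda)=e^{it\lambda}$ with real $t$, and assume that

$$\mu\text{ is symmetric about }0,\qquad\operatorname{supp}\mu\text{ has a finite accumulation point},\qquad\beta_n/n\to a>0.\tag{4.1}$$

Symmetry holds when $iA$ is real and skew-symmetric and $b$ is real, as in the experiments of [7, section 5.2]. Linear growth of $\beta_n$ is the behavior conjectured to be generic in many-body quantum dynamics by Parker et al. [18]. By section 2.2, the unrestarted method converges for all $t$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds under* (4.1) *for every even $m\ge4$.*

(a) *If $2a|t|\le\log m-\log\log m-1$, then $f_k\to e^{itA}b$ geometrically.*

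(b) *If $2a|t|>\log m+3\log\log m+C$, then $f_k$ does not converge to $e^{itA}b$.*

For comparison, $(\log m)/(2a)$ is the time that the solution is expected to need to spread over the first $m$ Lanczos vectors [18]. Matsuura et al. [15] use such transport times to bound the interval on which a single Krylov space remains accurate. To leading order in $m$, infinitely many restarts do not carry the method beyond this time.

### 4.1. Two polynomial estimates

By rescaling $A$ and $t$ we may assume $a=1/2$. Put $\ell=\log m$ and $\rho_k=2\max_{j\le km+1}\beta_j$. Then $\rho_k/(km)\to1$. Since $J$ has zero diagonal, $\|J_{km+2}\|\le\rho_k$. Consequently $\|Av_k\|\le\rho_k$, and the compression of $A$ to $\mathcal K_{m+1}(A,v_{k-1})\subset\mathcal K_{km+1}(A,b)$ has norm at most $\rho_k$.

We shall use the function

$$\Phi(U)=\int_0^U\operatorname{arsinh}\frac1u\,du=\operatorname{arsinh}U+U\operatorname{arsinh}\frac1U,$$

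which satisfies $\log U+1.57<\Phi(U)<\log U+2$ for $U\ge1$.

**Lemma 4.2.** *For $z=x+iy$ with $y>0$,*

$$\log|p_k(z)|\ge F(\rho_k/y),\qquad\text{where}\quad F(u)=\log\frac{\sinh(m\operatorname{arsinh}(1/u))}{1+2u}.$$

*Proof.* Write $p=p_k$ and $\rho=\rho_k$. The zeros of $p$ lie in $[-\rho,\rho]$, so we may assume $|x|\le\rho$. Let $\nu$ be the $(m+1)$-point Gauss quadrature measure of $\mu_{k-1}$. It is supported in $[-\rho,\rho]$, and $p$ is its orthonormal polynomial of degree $m$. As in Lemma 2.1,

$$\int\frac{rp}{z-\lambda}\,d\nu=r(z)\int\frac{p}{z-\lambda}\,d\nu\qquad\text{whenever }\deg r\le m.$$

Applying this to $p$ and to the scaled Chebyshev polynomial $T(\lambda)=T_m(\lambda/\rho)$, we get

$$p(z)\int\frac{Tp}{z-\lambda}\,d\nu=T(z)\int\frac{p^2}{z-\lambda}\,d\nu.$$

Let $D^2=\int p^2|z-\lambda|^{-2}d\nu$, so that $D\ge1/(2\rho+y)$. The left side has modulus at most $|p(z)|D$. The integral on the right has imaginary part $-yD^2$. Hence $|p(z)|\ge|T(z)|\,y/(2\rho+y)$.

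Finally, write $z/\rho=\cosh\zeta$ with $\operatorname{Re}\zeta>0$. Then $\sinh\operatorname{Re}\zeta\ge y/\rho$ and $|T(z)|=|\cosh m\zeta|\ge\sinh(m\operatorname{Re}\zeta)$. □

**Lemma 4.3.** *Fix $U\ge1$. For all sufficiently large $y$, every polynomial $r$ with $\deg r\le Uy$ and $\|r(A)b\|=1$ satisfies $\log|r(iy)|\le(\log U+2)\,y$.*

*Proof.* Let $\pi_n$ be the orthonormal polynomials of $\mu$, and set $x_n=i^{-n}\pi_n(iy)$, $x_{-1}=\beta_0=0$. The three-term recurrence takes the form

$$\begin{bmatrix}x_{n+1}\\x_n\end{bmatrix}=\begin{bmatrix}y/\beta_{n+1}&1\\1&0\end{bmatrix}\begin{bmatrix}1&0\\0&\beta_n/\beta_{n+1}\end{bmatrix}\begin{bmatrix}x_n\\x_{n-1}\end{bmatrix}.$$

The first matrix has norm $\exp\operatorname{arsinh}(y/(2\beta_{n+1}))$, and the norm of the second tends to one as $n\to\infty$. Since $2\beta_n/n\to1$, we obtain, uniformly for $n\le Uy$,

$$\log|x_n|\le\sum_{j\le Uy}\operatorname{arsinh}\frac y{2\beta_j}+o(y)\le(\Phi(U)+o(1))\,y.$$

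The assertion follows from $|r(iy)|^2\le\sum_{n\le Uy}x_n^2$. □

### 4.2. Convergence for short times

*Proof of Theorem* 4.1(a). We use Hermite's integral formula for $f-I_kf$, with the two lines $\operatorname{Im}z=\pm y$ as contour. Since $\|P_k(A)b\|=1$, it gives

$$\|e^{itA}b-f_k\|\le\frac{e^{|t|y}}{\pi y}\int_{\mathbb R}\frac{dx}{|P_k(x+iy)|}.$$

For $y\ge1$, the integral of $1/|p_1(x+iy)|$ is bounded independently of $y$. Lemma 4.2, applied to the remaining factors, bounds the error by a constant multiple of

$$\exp\Big(|t|y-\sum_{j=2}^kF(\rho_j/y)\Big).\tag{4.2}$$

Take $y=k\ell$ and $U=m/\ell$. The function $F$ is continuous and decreasing, and $\rho_j/(jm)\to1$. Fatou's lemma therefore yields

$$\liminf_{k\to\infty}\frac1y\sum_{j=2}^kF(\rho_j/y)\ge\frac1m\int_0^UF(u)\,du.$$

For $u\le U$ we have $m\operatorname{arsinh}(1/u)\ge0.88\,\ell\ge1$. As $\sinh v\ge e^v/3$ for $v\ge1$, it follows that $F(u)\ge m\operatorname{arsinh}(1/u)-\log(9U)$. Moreover, $\log(9U)/\ell<2.35$ for $m\ge4$. Thus

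$$\frac1m\int_0^UF(u)\,du\ge\Phi(U)-2.35>\log U-0.8\ge|t|+0.2,$$

and (4.2) decays geometrically in $k$. □

### 4.3. Failure for long times

We show that the Ritz values of all cycles together are too sparse. The restarted approximations form a Newton series. As in the classical theory [17], its sum inherits a growth bound from the nodes.

*Proof of Theorem* 4.1(b). By induction, each $\mu_k$ is symmetric and each $p_k$ is even, say $p_k(\lambda)=\tilde p_k(\lambda^2)$. The $\tilde p_k$ are the polynomials of the restarted process for $A^2\ge0$ and $b$ with restart length $m/2$, and that process has the same vectors $v_k$. We denote its sets of Ritz values by $\tilde\Theta_k$ and its spectral measure by $\tilde\mu$. The quantities $G_k$ and $E_k$ now refer to $A^2$. By Jensen's inequality,

$$E_k(y^2)=\frac{G_k(y^2)}{|P_k(iy)|^2},\qquad G_k(y^2)\ge\frac1{y^2+\rho_k^2}.\tag{4.3}$$

Below, $C_1,C_2,\dots$ are absolute constants.

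*Step 1: the Ritz values.* We claim that, for all large $k$,

$$\sigma_k:=\sum_{\theta\in\tilde\Theta_k}\frac1\theta\le\frac{C_1\ell^3}{k^2}.\tag{4.4}$$

Fix $c\in(0,m]$ and put $s=(ck)^2$. By (4.3), $sG_k(s)$ stays bounded away from zero as $k\to\infty$. Lemma 4.3 with $U=m/c$ then gives, for large $k$,

$$\big(sE_k(s)\big)^{-1/k}\le\exp\big(1+2c\,(2+\log(m/c))\big).\tag{4.5}$$

For $c=1/\ell$ the right side is less than $e^7$. Hence (2.4) yields $\min\tilde\Theta_k\ge k^2/(4e^7\ell^2)$.

Next let $n_j$ be the number of $\theta\in\tilde\Theta_k$ with $\theta\le4^jk^2$. If $1\le2^j\le m$, use (4.5) with $c=2^j$ and (2.3) with $s_0=s/4$. Each of these $n_j$ Ritz values contributes a factor of at least $(8/5)^2$ to the left side of (2.3), so $n_j\le C_22^j\ell$. For $2^j>m$ the same bound follows from $n_j\le m/2$. Only finitely many values of $c$ have been used. Thus, for large $k$,

$$\sigma_k\le\frac{4e^7\ell^2n_0}{k^2}+\sum_{j\ge1}\frac{n_j}{4^{j-1}k^2},$$

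which proves (4.4).

*Step 2: the nodal function.* Let

$$\Pi_k(z)=\prod_{j\le k}\ \prod_{\theta\in\tilde\Theta_j}(1-z/\theta),$$

so that $\Pi_k(\lambda^2)=P_k(\lambda)/P_k(0)$. By (4.4), $\Pi_k$ converges locally uniformly to an entire function $\Pi_\infty$. We claim that

$$\limsup_{y\to\infty}\frac{\log\Pi_\infty(-y^2)}y\le\log m+3\log\ell+C_3.\tag{4.6}$$

From (4.3) and $E_k(1)\le1$ we get

$$|P_k(0)|=\frac{|P_k(i)|}{\Pi_k(-1)}\ge\frac{(1+\rho_k^2)^{-1/2}}{\Pi_\infty(-1)}.$$

Take $k=\lceil\ell^3y\rceil$. Lemma 4.3 with $U=2m\ell^3$ shows that

$$\log\Pi_k(-y^2)\le\big(\log(2m\ell^3)+2\big)y+O(\log y).$$

The remaining factors contribute at most $y^2\sum_{j>k}\sigma_j\le C_1y$ to $\log\Pi_\infty(-y^2)$. This proves (4.6).

*Step 3: the updates.* Assume that $f_k\to e^{itA}b$. From now on, $K$ denotes constants independent of $k$ and $z$. The nodes are symmetric, so the even part of $I_kf$ interpolates $\cos t\lambda$. Write this even part as $c_k(\lambda^2)$, and set $c_0=0$. Since $\mu$ is symmetric, $c_k(\lambda^2)\to\cos t\lambda$ in $L^2(\mu)$. Furthermore,

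$$c_k(\lambda^2)-c_{k-1}(\lambda^2)=P_{k-1}(\lambda)\,u_k(\lambda),$$

where $u_k$ is even, $\deg u_k<m$, and $\int|u_k|^2d\mu_{k-1}\le K$.

Let $\eta_1,\dots,\eta_m\le\rho_k$ be the subdiagonal entries of cycle $k$. By Lemma 2.1 and the minimal norm property of monic orthogonal polynomials,

$$\gamma_k^k\ge\gamma_1\cdots\gamma_k\ge\beta_1\cdots\beta_{km}.$$

Hence $\gamma_k\ge k^m/K$, and $\eta_1\cdots\eta_d\ge\gamma_k/\rho_k^{m-d}\ge k^d/K$ for $d<m$. The orthonormal polynomial of degree $d$ for $\mu_{k-1}$ has leading coefficient $1/(\eta_1\cdots\eta_d)$ and zeros in $[-\rho_k,\rho_k]$. Its coefficient of $\lambda^j$ is therefore $O(k^{-j})$. Expanding $u_k$ in these polynomials, we see that the same holds for $u_k$.

Let $z_0=\min\operatorname{supp}\tilde\mu$. The elements of the sets $\tilde\Theta_k$ exceed $z_0$ and tend to infinity. Hence there is an interval $Z=[z_0,z_1]$ with $z_1>z_0$ that lies to the left of all of them. We have $\tilde\mu(Z)>0$, and $\Pi_k\ge\Pi_\infty(z_1)>0$ on $Z$. Since $P_k(0)^{-2}=\int\Pi_k^2\,d\tilde\mu$, the numbers $P_k(0)$ are bounded. Altogether,

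$$c_k(z)-c_{k-1}(z)=\Pi_{k-1}(z)\big(\delta_k+g_k(z)\big),\qquad|g_k(z)|\le Kk^{-2}(1+|z|)^m,\tag{4.7}$$

with constants $\delta_k$.

*Step 4: summation.* On $Z$, (4.7) gives

$$\frac{c_k}{\Pi_k}-\frac{c_{k-1}}{\Pi_{k-1}}=\delta_k+g_k+c_k\Big(\frac1{\Pi_k}-\frac1{\Pi_{k-1}}\Big),$$

and the last parenthesis is $O(\sigma_k)$ uniformly on $Z$. Integrate over $Z$ with respect to $\tilde\mu$ and sum over $k$. The left side telescopes and has a limit, because $c_k$ converges in $L^2(\tilde\mu)$ and $1/\Pi_k$ converges uniformly on $Z$. The integrals of the last two terms are $O(k^{-2})$. Therefore $\sum\delta_k$ converges.

For complex $z$ we have $|\Pi_k(z)|\le\Pi_\infty(-|z|)$ and

$$|\Pi_k(z)-\Pi_{k-1}(z)|\le\Pi_k(-|z|)-\Pi_{k-1}(-|z|).$$

We sum (4.7) over $k$, applying summation by parts to $\sum\delta_k\Pi_{k-1}$. This shows that $c_k$ converges locally uniformly to an entire function $c_\infty$ with

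$$|c_\infty(z)|\le K(1+|z|)^m\,\Pi_\infty(-|z|).$$

Now $c_\infty(\lambda^2)=\cos t\lambda$ on $\operatorname{supp}\mu$. This set has a finite accumulation point, so the identity holds for all complex $\lambda$. Setting $\lambda=iy$ gives

$$\cosh ty\le K(1+y^2)^m\,\Pi_\infty(-y^2).$$

By (4.6), $|t|\le\log m+3\log\ell+C_3$. □

## 5. Examples

The following two problems show what the theorems mean for differential operators. All statements refer to exact arithmetic.

### 5.1. The heat equation on a cube

We take the problem of [7, section 5.1] with smoother initial data. Let $A=-\Delta$ on $(0,1)^3$ with Dirichlet conditions. For $\alpha>0$, let $b$ be the normalization of

$$\sum_{j_1,j_2,j_3\ge1}e^{-(j_1^2+j_2^2+j_3^2)^\alpha}\sin(j_1\pi x_1)\sin(j_2\pi x_2)\sin(j_3\pi x_3).$$

This function is real analytic for $\alpha=1/2$ and entire for $\alpha>1/2$. We have $\|A^nb\|^{1/n}=O(n^{1/\alpha})$. By a theorem of Gauss, every integer $8n+3$ is a sum of three odd squares. With $L=8\pi^2$, each cell therefore contains an eigenvalue, and $\log(1/\mu(C_n))=O(n^\alpha)$. Condition (2.2) and Theorems 3.3 and 3.4 give the following for all $t>0$.

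| Data | Unrestarted method | Restarted method, any fixed $m$ |
|---|---|---|
| $\alpha\ge1$ | converges to $e^{-tA}b$ | converges to $e^{-tA}b$ |
| $1/2\le\alpha<1$ | converges to $e^{-tA}b$ | converges to a different vector |

This distinction is visible for matrices. Let $A_h$ be the seven-point discretization with mesh size $h$. Let $b_h$ be the unit vector with the same sine coefficients, up to normalization, for all modes on the grid. The eigenvalues of $A_h$ are bounded by the corresponding eigenvalues of $A$ and converge to them as $h\to0$.

For $\alpha\ge1$, (3.3) thus shows that the number of cycles needed for a given accuracy is bounded independently of $h$.

Now let $1/2\le\alpha<1$. The Ritz values of the first $k$ cycles depend continuously on finitely many moments. By dominated convergence, the error after $k$ cycles for $(A_h,b_h)$ tends to the error for $(A,b)$. By Theorem 3.1(b), the latter exceeds some $\delta>0$ for all $k$. The number of cycles needed for accuracy $\delta/2$ therefore tends to infinity as $h\to0$. By the same continuity argument, the number of unrestarted steps needed for any given accuracy remains bounded.

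### 5.2. Transport of a pulse

Let $iA=d/dx$ on $L^2(\mathbb R)$ and $b(x)=\operatorname{sech}(x)/\sqrt2$, so that $e^{itA}b=b(\cdot+t)$. The measure $\mu$ has a density proportional to $\operatorname{sech}^2(\pi\lambda/2)$. With the Legendre polynomials $\mathsf P_n$, the functions

$$\phi_n(x)=\sqrt{n+\tfrac12}\ \operatorname{sech}(x)\,\mathsf P_n(\tanh x)$$

are orthonormal, and $\phi_0=b$. The Legendre recurrences give

$$\phi_n'=\beta_n\phi_{n-1}-\beta_{n+1}\phi_{n+1},\qquad\beta_n=\frac{n^2}{\sqrt{4n^2-1}}\quad(n\ge1),\qquad\beta_0=0.$$

Thus (4.1) holds with $a=1/2$. The unrestarted method transports the pulse over any distance. With an even restart length $m$, the restarted method transports it over the distance $\log m+O(\log\log m)$ and no farther. The restart length must therefore grow exponentially with the distance.

## 6. Conclusions

For matrices, restarting the Arnoldi approximation of the exponential affects only the speed of convergence. For unbounded self-adjoint operators it can change the limit. If $A\ge0$, the limit is correct exactly when the Ritz values satisfy a Müntz condition. Quasi-analyticity of $b$ guarantees this for every restart length, and the logarithmic condition (3.5) excludes it for every restart length. For unitary evolution under (4.1) and even $m$, the attainable time is $(\log m+O(\log\log m))/(2a)$.

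We have not classified the vectors that satisfy neither (1.2) nor (3.5), such as those with very lacunary spectral measures. Other open questions are the analogue of Theorem 4.1(b) for odd $m$, and how fast a variable restart length must grow to restore convergence.
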